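\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Topology Inference from Anonymous Markov Chains:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martin, Pryer and Zanetti showed that the transition matrix of a Markov chain can be estimated in operator norm from the occupation counts of $k$ indistinguishable copies of the chain. Their analysis combines two matrix concentration inequalities with a long variance computation. We give a short proof of their theorem that needs none of these. It consists of one scalar Chernoff bound, which we prove, a union bound over a grid, and an integration over thresholds. The same argument gives a stronger guarantee, with a better dependence on $k$.
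\end{abstract}

\section{INTRODUCTION}

An observer of a wireless network can often tell which devices are active, but not whom they are addressing. Martin, Pryer and Zanetti~\cite{MPZ} model this situation by $k$ independent copies of a Markov chain on the $n$ nodes of the network, where only the number of copies at each node is visible. The links are encoded in the transition matrix $P$. Their main theorem states that a simple counting estimator recovers $P$ in operator norm. For fixed $k$ and accuracy, a constant spectral gap and a nearly uniform stationary distribution, $O(n\log n)$ time steps suffice.

The proof in~\cite{MPZ} first controls three auxiliary count statistics with a matrix Bernstein inequality for Markov chains~\cite{NSW}. It then builds a matrix martingale, bounds its increments, and expands its two quadratic variations into eight sums that are estimated separately. It concludes with the matrix Freedman inequality~\cite{Tropp}. We show that scalar estimates are enough.

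\subsection{Our Contribution}

We prove the theorem of~\cite{MPZ} in full, for the same estimator and without assuming reversibility. We quote no concentration inequality: the only tools are basic linear algebra and the inequalities of Markov, Jensen and Cauchy--Schwarz.

We regard the matrix of counts as a single empirical distribution on pairs of nodes, which avoids any case analysis over the chains. Its error in operator norm is a supremum over test functions $x(u)y(v)$. A direct union bound over these functions fails, because they can have tall spikes. We write each of them, up to a small error, as an integral of \emph{bounded} functions, where the function at level $\tau$ depends only on the coordinates of $x$ and $y$ whose squares exceed $\tau$. The union bound at a given level costs $O(\log n)$ per surviving coordinate, and the number of surviving coordinates integrates to $\sum_u (x(u)^2+y(u)^2)$.

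The proof also replaces the factor $k^3\ln(kn)$ in the sample size by $k^2\ln n$. An optional remark lowers it to $k\ln n$.

\subsection{Related Work}

We know of no proof of the theorem other than the one in~\cite{MPZ}, which builds on the single-chain analysis of Wolfer and Kontorovich~\cite{WK}. Moment estimators for aggregate observations of Markov chains were studied earlier by Bernstein and Sheldon~\cite{BS}. For a single chain, one can apply a matrix inequality for Markov chains directly to the transition counts, as Huang and Li do~\cite{HL}. The work is then done by that inequality. The bounds of~\cite{NSW} rest on a multi-matrix Golden--Thompson inequality~\cite{GLSS}, as do the recent proofs of Hoeffding-type matrix bounds in~\cite{Kachaiev,Zanetti}.

Our ingredients have well-known ancestors. Lemma~\ref{lem:scalar} is a scalar bound of a standard kind~\cite{Gillman,Lezaud,Paulin}. We prove it by separating constant and mean-zero components, in the manner of Healy~\cite{Healy}. The grid comes from the method of Kahn and Szemer\'edi~\cite{FKS}; see also Feige and Ofek~\cite{FO}. The closest use of that method is by Sanders and Senen-Cerda~\cite{SS}, who obtain the sharp order of the error for the transition counts of one block Markov chain, through a discrepancy analysis of light and heavy pairs.

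Using row sums to handle coordinates of very different sizes is an idea from Bilu and Linial~\cite{BL}. Kapralov, Krauthgamer, Tardos and Yoshida~\cite{KKTY} erase small coordinates, scale by scale, to match the number of test vectors to a Chernoff bound. Integration over squared thresholds is familiar from the proof of Cheeger's inequality~\cite{LP}. What we add is the choice of test functions in~\eqref{eq:test}, for which a single integral replaces both the discrepancy analysis and the sum over scales.

\subsection{Organisation}

Sections~\ref{sec:setup} and~\ref{sec:est} recall the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} lists some questions. All proofs of these results are in Section~\ref{sec:proofs}. Since the estimator is unchanged, we refer to~\cite{MPZ} for experiments.

\section{PROBLEM SETUP}
\label{sec:setup}

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $P$ be a transition matrix on $V$ with a unique stationary distribution $\pi$. Put $\pi_\star=\min_u\pi(u)$ and $\pi^\star=\max_u\pi(u)$. Let $X^{(1)},\dots,X^{(k)}$ be independent stationary chains with transition matrix $P$. The data are the counts
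\[
S_{t,u}=|\{i : X^{(i)}_t=u\}|,\qquad 0\le t\le T,\quad u\in V.
\]

We write $\|\cdot\|$ for the Euclidean operator norm. The space $L^2(\pi)$ is $\mathbb{R}^V$ with the inner product $\langle x,y\rangle_\pi=\sum_u\pi(u)x(u)y(u)$, and $\|\cdot\|_\pi$ denotes both its norm and the induced operator norm. By Jensen's inequality, every transition matrix that preserves $\pi$ has norm at most $1$ on $L^2(\pi)$. The second singular value of $P$ on this space and the spectral gap are
\[
\sigma_2(P)=\max\{\|Px\|_\pi : \|x\|_\pi=1,\ \langle x,\one\rangle_\pi=0\},\qquad \lambda(P)=1-\sigma_2(P)^2 .
\]
We assume $\pi_\star>0$ and $\lambda(P)>0$, since otherwise no finite $T$ meets the hypotheses below.

\section{ESTIMATION PROCEDURE}
\label{sec:est}

The estimator of~\cite{MPZ} is built from
\[
N(u,v)=\sum_{t=1}^T S_{t-1,u}S_{t,v},\qquad N(u)=\sum_{t=1}^{T-1}S_{t,u}.
\]
It is
\[
\hat P=M-(k-1)\widehat\Pi,\qquad\text{where}\quad M(u,v)=\frac{N(u,v)}{N(u)},\quad \widehat\Pi(u,v)=\frac{N(v)}{kT}.
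\]
The subtracted term compensates for consecutive visits made by different chains. On the event constructed in our proof, every $N(u)$ is positive. The proof applies unchanged if $N(u)$ also counts time $0$, as it does in part of the analysis in~\cite{MPZ}.

\section{THEORETICAL GUARANTEES}
\label{sec:theory}

The following is Theorem~1 of~\cite{MPZ}.

\begin{thm}[Martin, Pryer and Zanetti]
\label{thm:main}
There is a universal constant $C$ such that, if $\epsilon\in(0,1/2)$ and
\[
T>Ck^3\epsilon^{-2}\ln(kn)\,\lambda(P)^{-1}\frac{\pi^\star}{\pi_\star^2},
\]
then $\|\hat P-P\|\le\epsilon$ with probability larger than $1-1/n$.
\end{thm}

We obtain it from a stronger statement in $L^2(\pi)$. The ratio $\pi^\star/\pi_\star$ enters only when we change norms.

\begin{thm}
\label{thm:strong}
Let $\epsilon,\delta\in(0,1)$ and $C_0=3\cdot10^5$. If
\[
T\ge \frac{C_0\,k^2\ln(n/\delta)}{\epsilon^2\,\lambda(P)\,\pi_\star},
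\]
then $\|\hat P-P\|_\pi\le\epsilon$ with probability larger than $1-\delta$.
\end{thm}

The inner product defining $\sigma_2(P)$ is left implicit in~\cite{MPZ}. We use that of $L^2(\pi)$, as does the inequality of~\cite{NSW} on which the original proof relies. With Euclidean singular values, Theorem~\ref{thm:main} would be false. To see this, take $k=2$ simple random walks on the path $1$--$2$--$3$. The Euclidean singular values of $P$ are $\sqrt2$, $1/\sqrt2$ and $0$, so the gap would be $1/2$. Each walk visits node $2$ at every second step, so $S_{t,2}$ either alternates between $0$ and $2$ or always equals $1$. Hence $\hat P(2,2)$ tends to $-1/2$ or to $1/2$, whereas $P(2,2)=0$.

\section{CONCLUSION AND FUTURE WORK}
\label{sec:concl}

The guarantee of~\cite{MPZ} follows from a tail bound for one bounded function at a time. Our passage from that bound to the operator norm does not use the Markov property. It may therefore help with the continuous-time and branching models proposed in~\cite{MPZ}, once scalar bounds are available for them. We have not optimised constants, and we leave open whether the sample size needs to grow with $k$ at all.

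\section{PROOFS}
\label{sec:proofs}

Write $\lambda=\lambda(P)$, let $\Pi(u,v)=\pi(v)$, and define
\[
K=\frac{P+(k-1)\Pi}{k},\qquad \hat\mu(u,v)=\frac{N(u,v)}{k^2T},\qquad \mu(u,v)=\pi(u)K(u,v).
\]
Then $\hat\mu$ is the empirical distribution of the $k^2T$ pairs $(X^{(i)}_{t-1},X^{(j)}_t)$. Such a pair has law $\pi(u)P(u,v)$ if $i=j$, and law $\pi(u)\pi(v)$ otherwise. Hence $\E\hat\mu=\mu$, and both marginals of $\mu$ equal $\pi$. We write $\mu(f)=\sum_{u,v}\mu(u,v)f(u,v)$, and likewise for $\hat\mu$.

We first compare $\hat\mu$ with $\mu$ on a single function.

\begin{lem}
\label{lem:scalar}
For every $f\colon V\times V\to[-1,1]$ and $r>0$,
\[
\mathbb{P}\big[(\hat\mu-\mu)(f)>\mu(f^2)+r\big]\le e^{-\lambda Tr/17}.
\]
\end{lem}

\begin{proof}
The chain $Z_t=(X^{(1)}_t,\dots,X^{(k)}_t)$ is stationary, with law $\nu=\pi^{\otimes k}$ and transition matrix $Q=P^{\otimes k}$. The singular values of $Q$ on $L^2(\nu)$ are products of those of $P$ on $L^2(\pi)$. So $Q$ has norm $\sigma_2(P)\le1-\lambda/2$ on mean-zero functions.

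Let $F(z,z')=k^{-2}\sum_{i,j}f(z_i,z'_j)$. Inside expectations, functions of two states are evaluated at $(Z_0,Z_1)$ unless stated otherwise. We have $\hat\mu(f)=T^{-1}\sum_{t=1}^TF(Z_{t-1},Z_t)$ and $\E F=\mu(f)$, while $\E F^2\le\mu(f^2)$ by Jensen's inequality. Put $\theta=\lambda/17$. By Markov's inequality, it suffices to prove
\begin{equation}
\label{eq:mgf}
\E\exp\Big(\theta\sum_{t=1}^T\big(F(Z_{t-1},Z_t)-\E F\big)\Big)\le\exp\big(\theta T\,\E F^2\big).
\end{equation}
The only property of $F$ that we use for this is $|F|\le1$.

Let $G=\theta(F-\E F)$ and $A(z,z')=Q(z,z')e^{G(z,z')}$. Summing over trajectories shows that the left side of~\eqref{eq:mgf} equals $\langle\one,A^T\one\rangle_\nu\le\|A\|_\nu^T$, where $A^T$ is the $T$-th power of $A$. To bound $\|A\|_\nu$, put $h=e^G-1$ and $\gamma=(\E G^2)^{1/2}$. Since $|G|\le2\theta<1$, we have $|h-G|\le G^2$ and $|h|\le2|G|$. As $\E G=0$, this gives
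\[
|\E h|\le\gamma^2,\qquad \E h^2\le4\gamma^2,\qquad |h|\le\lambda/4 .
\]
Take unit vectors $g_0,g_1\in L^2(\nu)$, and write $g_i(Z_i)=a_i+\xi_i$ with $a_i$ constant and $\E\xi_i=0$. Let $b_i=(\E\xi_i^2)^{1/2}$, so that $a_i^2+b_i^2=1$. The bound on $Q$ gives $\E[\xi_0\xi_1]\le(1-\lambda/2)b_0b_1$. Using Cauchy--Schwarz for the terms containing $h$, and then $ab\le(a^2+b^2)/2$, we get
\begin{align*}
\langle g_0,Ag_1\rangle_\nu&=\E\big[(1+h)(a_0+\xi_0)(a_1+\xi_1)\big]\\
&\le a_0a_1+(1-\tfrac\lambda2)b_0b_1+\gamma^2+2\gamma(b_0+b_1)+\tfrac\lambda4b_0b_1\\
&\le1+\gamma^2+\sum_{i=0}^1\big(2\gamma b_i-\tfrac\lambda8b_i^2\big).
\end{align*}
Each term of the last sum is at most $8\gamma^2/\lambda$, and $\gamma^2\le\theta^2\,\E F^2$. Hence $\|A\|_\nu\le1+17\gamma^2/\lambda\le1+\theta\,\E F^2$, which proves~\eqref{eq:mgf}.
\end{proof}

We now pass to the operator norm. Let $\Delta(u,v)=(\hat\mu(u,v)-\mu(u,v))/\pi(u)$. Writing $(x\otimes y)(u,v)=x(u)y(v)$, we have $\langle x,\Delta y\rangle_\pi=(\hat\mu-\mu)(x\otimes y)$.

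\begin{lem}
\label{lem:norm}
Let $\eta\in(0,1/2]$, $\delta\in(0,1)$ and $T\ge120\ln(n/\delta)/(\eta^2\lambda\pi_\star)$. With probability larger than $1-\delta$, both marginals of $\hat\mu$ lie between $(1-2\eta)\pi$ and $(1+2\eta)\pi$, and $\|\Delta\|_\pi\le20\eta$.
\end{lem}

\begin{proof}
\emph{Test functions.} Consider the grid
\[
\mathcal L=\big\{x\in\mathbb{R}^V : \|x\|_\pi\le1\text{ and }4\sqrt{n\pi(u)}\,x(u)\in\mathbb Z\text{ for all }u\big\}.
\]
Each coordinate takes at most $8\sqrt n$ nonzero values on $\mathcal L$. Rounding towards zero sends unit vectors $x,y$ to points $x',y'\in\mathcal L$ with $\|x-x'\|_\pi,\|y-y'\|_\pi\le1/4$, so $\langle x,\Delta y\rangle_\pi\le\langle x',\Delta y'\rangle_\pi+\frac12\|\Delta\|_\pi$. Therefore
\begin{equation}
\label{eq:net}
\|\Delta\|_\pi\le2\max_{x,y\in\mathcal L}\langle x,\Delta y\rangle_\pi .
\end{equation}
For $x,y\in\mathcal L$, let $s(x,y)$ be the total number of nonzero coordinates of $x$ and $y$. Put $m_{x,y}(u,v)=\min\{x(u)^2,y(v)^2\}$, and define $f_{x,y}\colon V\times V\to[-1,1]$ by
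\begin{equation}
\label{eq:test}
f_{x,y}(u,v)=\begin{cases}\dfrac{\eta\,x(u)y(v)}{m_{x,y}(u,v)}&\text{if }\eta|x(u)y(v)|<m_{x,y}(u,v),\\[2ex] 0&\text{otherwise.}\end{cases}
\end{equation}
In particular, $f_{x,y}(u,v)=0$ whenever $x(u)=0$ or $y(v)=0$.

\emph{Union bound.} We require the inequality
\begin{equation}
\label{eq:good}
(\hat\mu-\mu)(f)\le\mu(f^2)+\eta^2\pi_\star s
\end{equation}
for two families of functions:
\begin{itemize}
\item[(a)] $f$ is $\pm\eta$ times the indicator of a row or a column of $V\times V$, and $s=1$;
\item[(b)] $f=f_{x,y}$ with $x,y\in\mathcal L$, and $s=s(x,y)$.
\end{itemize}
If $s=0$, then $f=0$ and~\eqref{eq:good} holds. By Lemma~\ref{lem:scalar}, any other instance fails with probability at most $q^s$, where, since $n\ge2$,
\[
q=e^{-\lambda T\eta^2\pi_\star/17}\le(\delta/n)^7\le\frac{\delta}{36n^{3/2}} .
\]
There are $4n$ instances in (a), and at most $(2n\cdot8\sqrt n)^s$ instances in (b) for each $s$. The probability that any of them fails is thus at most
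\[
4nq+\sum_{s\ge1}(16n^{3/2}q)^s\le\frac\delta9+\frac{4\delta}5<\delta .
\]
Assume from now on that none fails. By (a), each marginal of $\hat\mu$ differs from $\pi$ at $u$ by at most $\eta\pi(u)+\eta\pi_\star\le2\eta\pi(u)$. This is the first claim.

\emph{Integration over thresholds.} Fix $x,y\in\mathcal L$, and write $f=f_{x,y}$ and $m=m_{x,y}$. For $\tau>0$, obtain $x_\tau,y_\tau\in\mathcal L$ by setting to zero every coordinate whose square is at most $\tau$. Both $x(u)$ and $y(v)$ survive exactly when $\tau<m(u,v)$, so
\[
f_{x_\tau,y_\tau}=f\cdot\one\{\tau<m\},\qquad \int_0^\infty s(x_\tau,y_\tau)\,d\tau=\sum_u\big(x(u)^2+y(u)^2\big)\le\frac2{\pi_\star}.
\]
Applying~\eqref{eq:good} to $f_{x_\tau,y_\tau}$ and integrating over $\tau>0$ yields
\begin{equation}
\label{eq:int}
(\hat\mu-\mu)(mf)\le\mu(mf^2)+2\eta^2 .
\end{equation}
Let $w(u,v)=x(u)^2+y(v)^2$. At every point of $V\times V$,
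\begin{equation}
\label{eq:point}
mf^2\le\eta^2w\qquad\text{and}\qquad|\eta\,x\otimes y-mf|\le\eta^2w .
\end{equation}
Indeed, let $a\le b$ be the numbers $|x(u)|,|y(v)|$ in increasing order. In the first case of~\eqref{eq:test}, the two left sides are $\eta^2b^2$ and $0$. In the second case $a\le\eta b$, and they are $0$ and $\eta ab\le\eta^2b^2$.

The marginals of $\mu$ equal $\pi$ and those of $\hat\mu$ are at most $2\pi$, so $\mu(w)\le2$ and $\hat\mu(w)\le4$. By~\eqref{eq:int} and~\eqref{eq:point},
\[
\eta\langle x,\Delta y\rangle_\pi\le(\hat\mu-\mu)(mf)+\eta^2\big(\hat\mu(w)+\mu(w)\big)\le4\eta^2+6\eta^2 .
\]
Now~\eqref{eq:net} gives $\|\Delta\|_\pi\le20\eta$.
\end{proof}

It remains to express the error of the estimator in terms of $\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $\eta=\epsilon/(50k)$. Since $C_0=120\cdot50^2$, Lemma~\ref{lem:norm} applies, and we work on the event it provides. The first marginal of $\hat\mu$ at $u$ is $(kT)^{-1}\sum_{t=0}^{T-1}S_{t,u}$, which differs from $N(u)/(kT)$ by at most $1/T\le\eta\pi_\star$. Hence the diagonal matrix $R$ with entries $R(u,u)=N(u)/(kT\pi(u))$ satisfies $\|I-R\|_\pi\le3\eta$ and $\|R^{-1}\|_\pi\le2$.

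By definition, $M=kR^{-1}(K+\Delta)$, $\widehat\Pi=\Pi R$ and $P=kK-(k-1)\Pi$. Therefore
\[
\hat P-P=kR^{-1}\big(\Delta+(I-R)K\big)+(k-1)\Pi(I-R).
\]
Both $K$ and $\Pi$ are transition matrices that preserve $\pi$, so their norms are at most $1$. Thus
\[
\|\hat P-P\|_\pi\le2k(20\eta+3\eta)+3k\eta=49k\eta<\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\pi_\star\sum_ux(u)^2\le\|x\|_\pi^2\le\pi^\star\sum_ux(u)^2$, every matrix $B$ satisfies $\|B\|\le\sqrt{\pi^\star/\pi_\star}\,\|B\|_\pi$. Apply Theorem~\ref{thm:strong} with accuracy $\epsilon\sqrt{\pi_\star/\pi^\star}$ and $\delta=1/n$. It gives $\|\hat P-P\|\le\epsilon$ with probability larger than $1-1/n$ as soon as
\[
T\ge2C_0\,k^2\epsilon^{-2}\ln(n)\,\lambda^{-1}\frac{\pi^\star}{\pi_\star^2}.
\]
This follows from the hypothesis of Theorem~\ref{thm:main} with $C=2C_0$.
\end{proof}

\begin{rem}
Hoeffding's averaging device for $U$-statistics~\cite{Hoeffding} replaces $k^2$ by $2k$ in Theorem~\ref{thm:strong}. This is not needed for Theorem~\ref{thm:main}. In the proof of Lemma~\ref{lem:scalar}, put $F_{ij}(z,z')=f(z_i,z'_j)$ and
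\[
W_{ij}=\sum_{t=1}^T\big(F_{ij}(Z_{t-1},Z_t)-\E F_{ij}-\E F_{ij}^2\big).
\]
Then $\E e^{\theta W_{ij}}\le1$ by~\eqref{eq:mgf}. Sort the pairs $(i,j)$ into $2k$ classes, some possibly empty, according to $i+j \bmod k$ and to whether $i\le j$. Distinct pairs in one class share no index, so their $W_{ij}$ are independent. Multiplying within each class and applying Jensen's inequality across classes gives $\E\exp\big(\frac{\theta}{2k}\sum_{i,j}W_{ij}\big)\le1$. Since $\sum_{i,j}W_{ij}=k^2T\big((\hat\mu-\mu)(f)-\mu(f^2)\big)$, we may replace $T$ by $kT/2$ in the exponent of Lemma~\ref{lem:scalar}, and hence in the hypothesis of Lemma~\ref{lem:norm}. The only other condition on $T$ was $1/T\le\eta\pi_\star$, which still holds because $k\eta\le1$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{MPZ}
J.~Martin, T.~Pryer, and L.~Zanetti, ``Wireless network topology inference: A Markov chains approach,'' arXiv:2501.17532, 2025.

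\bibitem{NSW}
J.~Neeman, B.~Shi, and R.~Ward, ``Concentration inequalities for sums of Markov-dependent random matrices,'' \emph{Information and Inference}, vol.~13, no.~4, iaae032, 2024.

\bibitem{Tropp}
J.~Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electronic Communications in Probability}, vol.~16, pp.~262--270, 2011.

\bibitem{WK}
G.~Wolfer and A.~Kontorovich, ``Estimating the mixing time of ergodic Markov chains,'' in \emph{Proc. COLT}, 2019, pp.~3120--3159.

\bibitem{BS}
G.~Bernstein and D.~Sheldon, ``Consistently estimating Markov chains with noisy aggregate data,'' in \emph{Proc. AISTATS}, 2016, arXiv:1604.04182.

\bibitem{HL}
D.~Huang and X.~Li, ``Non-asymptotic estimates for Markov transition matrices via spectral gap methods,'' arXiv:2408.05963, 2024.

\bibitem{GLSS}
A.~Garg, Y.~T. Lee, Z.~Song, and N.~Srivastava, ``A matrix expander Chernoff bound,'' in \emph{Proc. STOC}, 2018.

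\bibitem{Kachaiev}
O.~Kachaiev, ``A short operator proof of Hoeffding inequalities for Markov chains,'' arXiv:2609.23098, 2026.

\bibitem{Zanetti}
L.~Zanetti, ``Matrix concentration inequalities for time-inhomogeneous Markov chains,'' arXiv:2605.24445, 2026.

\bibitem{Gillman}
D.~Gillman, ``A Chernoff bound for random walks on expander graphs,'' \emph{SIAM Journal on Computing}, vol.~27, no.~4, 1998.

\bibitem{Lezaud}
P.~Lezaud, ``Chernoff-type bound for finite Markov chains,'' \emph{Annals of Applied Probability}, vol.~8, no.~3, 1998.

\bibitem{Paulin}
D.~Paulin, ``Concentration inequalities for Markov chains by Marton couplings and spectral methods,'' \emph{Electronic Journal of Probability}, vol.~20, 2015.

\bibitem{Healy}
A.~Healy, ``Randomness-efficient sampling within $\mathrm{NC}^1$,'' \emph{Computational Complexity}, vol.~17, 2008.

\bibitem{FKS}
J.~Friedman, J.~Kahn, and E.~Szemer\'edi, ``On the second eigenvalue in random regular graphs,'' in \emph{Proc. STOC}, 1989.

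\bibitem{FO}
U.~Feige and E.~Ofek, ``Spectral techniques applied to sparse random graphs,'' \emph{Random Structures \& Algorithms}, vol.~27, no.~2, 2005.

\bibitem{SS}
J.~Sanders and A.~Senen-Cerda, ``Spectral norm bounds for block Markov chain random matrices,'' arXiv:2111.06201, 2021.

\bibitem{BL}
Y.~Bilu and N.~Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, vol.~26, no.~5, 2006.

\bibitem{KKTY}
M.~Kapralov, R.~Krauthgamer, J.~Tardos, and Y.~Yoshida, ``Towards tight bounds for spectral sparsification of hypergraphs,'' arXiv:2011.06530, 2020.

\bibitem{LP}
D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. American Mathematical Society, 2017.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, no.~301, 1963.

\end{thebibliography}

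\end{document}
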